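# The Learnable Identity of Copyable Universal Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that can be copied and deleted must decide which future agents its plans are for. Orseau's multi-slot framework turns each answer into a value function, but offers no way to choose among them, and leaves aside copies that interact. We show that the requirement to learn makes the choice. We define a *lineage-centered* value function, which weights each copy by the number of future agents that will remember having been it. We construct one policy under which every living copy becomes optimal on average for this value, in every computable environment whose population grows subexponentially, even if the copies interact and are selected for their actions. With at most $N(t)$ agents, the worst regret at time $t$ is essentially $\sqrt{t\log(tN(t))}$. Conversely, when copies do not interact, a policy that learns any notion of identity is necessarily optimal for the lineage-centered one. The growth condition is exact: without it, no notion of identity can be learned.

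**Keywords:** Universal AI, AIXI, teleportation, identity, asymptotic optimality

## 1 Introduction

Suppose that an agent is duplicated, that the two copies receive different rewards, and that one of them is erased a moment later. How much should each reward have counted in the decision to be duplicated? Orseau [18,19] made this version of Parfit's question [20] mathematical by extending Hutter's universal agents [8] to environments with many *slots*. His contentist agent averages over its copies, and his locationist agent cares only about its own slot. He showed that they disagree about teleportation, and observed that AIXI accepts it through an anthropic effect. He restricted the analysis to copies that do not interact.

We compare notions of identity by asking whether they can be *learned*: is there one policy whose surviving copies, placed in an unknown environment, come to act optimally for the given notion? The usual convergence theorems do not answer this. They allow failure on a set of histories of probability zero, and the survivors may all lie in that set. For example, after $t$ teleportations by duplication and erasure, the only survivor has contentist weight $2^{-t}$.

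Our answer has three parts.

1. The lineage-centered value can be learned by a single policy in all computable environments of subexponential population, including those where copies interact.
2. In Orseau's non-interacting setting, every policy that learns some notion of identity learns the lineage-centered one. We assume only that the notion reduces to ordinary reinforcement learning when copying is rare, nobody is deleted, and all copies face the same environment.
3. A computable bound on the population allows some notion of identity to be learned if and only if it is subexponential.

The closest earlier result is by Martin, Everitt and Hutter [16]. For one mortal agent that is never copied, they show that AIXI's predictions converge to the environment normalized for survival. Leuenberger [14] and Müller [17] postulate that first-person weights are given by algorithmic probability, and Armstrong [1] derives decisions from given preferences over copies. Asymptotic optimality has been studied for one agent [12,21] and, through reflective oracles, for a fixed set of players [13,23]. These results do not cover a population that is copied and selected while it learns.

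Several of our tools are borrowed. Weighting by descendants is Fisher's reproductive value [4], which also governs ancestral lines in branching processes [5]. Our policy combines optimism [21] with reward-biased estimation [11], and resolves self-reference by a fixed point, as reflective oracles do. The converse uses a hitting argument in the tradition of Hawkes and Lyons [7,15]; see also [3].

Section 2 gives the framework and the definitions. Section 3 states and proves the results, and applies them to Orseau's experiments. Section 4 discusses their scope.

## 2 Notation and background

The action set $\mathcal A$ and the observation set $\mathcal O$ are finite, with $|\mathcal A|\ge2$. An observation $o$ carries a reward $r(o)\in[0,1]$, and both rewards 0 and 1 occur. A history of length $|h|=t$ is $h=a_1o_1\dots a_to_t$. Its prefixes are $h_{1:k}$ and $h_{\prec k}:=h_{1:k-1}$, and $\lambda$ is the empty history. The discount factor is $\gamma\in[0,1)$, and $\Gamma:=1/(1-\gamma)$. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the Euclidean norm.

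**Mono-slot environments.** A policy $\pi(a|h)$ and a mono-slot environment $\mu(o|ha)$ are conditional probability distributions. We write $\pi(h)$ and $\mu(h)$ for the products of their probabilities along $h$, and $\mu^\pi(h):=\mu(h)\pi(h)$. The optimal values are

$$V_\mu(h,a):=\sum_o\mu(o|ha)\,[r(o)+\gamma V_\mu(hao)],\qquad V_\mu(h):=\max_aV_\mu(h,a).$$

They lie in $[0,\Gamma]$. We use the same definition when some $\mu(\cdot|ha)$ is identically zero. AIXI predicts with the mixture $\xi(h):=\sum_\mu w_\mu\mu(h)$ of the computable mono-slot environments, where the weights are positive and sum to 1.

### 2.1 The multi-slot framework

We follow [18,19]. At time 0 there is one agent, in slot 1. At each step, every agent draws an action from the common policy $\pi$, independently, using only its own history. The multi-slot environment $\nu$ sees the whole past and all these actions. It then draws the new set of occupied slots, and gives each of them a parent and an observation. A copy inherits the history and the action of its parent. An agent stays in place by being copied to its own slot, and disappears if it has no copy.

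All our multi-slot environments are *computable*: given the past and the actions, a program lists the finitely many outcomes of positive probability and approximates their probabilities to any precision. Computability of mono-slot environments is meant in the same sense.

An environment is *history-based* if the conditional probability that slot $i$ is copied to slot $j$ with observation $o$ depends only on $i$, $j$, $o$, and the history and action of the agent in slot $i$. This is the non-interacting case of [19].

Let $N_\nu(t)\ge1$ be the largest expected number of agents at any time $s\le t$, over all ways of choosing the actions from the past. It is nondecreasing, and computable by backward induction. We call $\nu$ *subexponential* if $\log N_\nu(t)=o(t)$. This covers every world with polynomially bounded hardware. We put

$$\beta_t:=\frac1{(t+1)(t+2)N_\nu(t)},\qquad u_t:=\log N_\nu(t)+5\log(t+2),$$

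so that $\sum_{t\ge0}\beta_tN_\nu(t)=1$.

Let $\#(h)$ be the number of agents with history $h$ at time $|h|$. A finite history is *held* if $\#(h)\ge1$. An infinite history is *lived* if all its finite prefixes are held.

**Cloning environments.** Let $\mu$ be a computable mono-slot environment and $c=(c_k)_{k\ge0}$ a computable sequence of positive integers. In the *cloning environment* $\mu^c$, each agent is replaced at step $2^k$ by $c_k$ copies, one of which keeps its slot. Specifically, if there are $n$ agents, slot $i$ is copied to $i,i+n,\dots,i+(c_k-1)n$. At other steps all agents stay in place. Every agent draws its observations from $\mu$ independently. This environment is history-based, and $N_{\mu^c}(t)=\prod_{2^k\le t}c_k$.

### 2.2 Value functions and learning agents

In a cloning environment there is nothing for theories of identity to disagree about. This is the only constraint that we put on them.

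**Definition 1 (notion of identity).** *A notion of identity on a class $\mathcal E$ assigns a real function $W(h,a)$ to each $\nu\in\mathcal E$ and each policy $\pi$. Whenever $\nu$ is a cloning environment $\mu^c$, we require that*

$$\max\{|W(h,a)-V_\mu(h,a)|:\ |h|=t,\ \mu(h)>0,\ a\in\mathcal A\}$$

*tends to 0 along a set of times $t$ of density one.*

The contentist value $V^{\rm cpy}$ and the dynamic locationist value $V^{\rm dyn}$ of [19] equal $V_\mu$ in cloning environments. Any rule that approaches $V_\mu$ when the next cloning is far away also qualifies, such as looking after the worst-off copy.

**Definition 2 (learning).** *The regret of a history is*

$$\mathrm{Reg}_W(h):=\sum_{k=1}^{|h|}\Big[\max_aW(h_{\prec k},a)-W(h_{\prec k},a_k)\Big].$$

*A policy learns $W$ on $\mathcal E$ if, in each $\nu\in\mathcal E$, almost surely every lived history $x$ satisfies $\mathrm{Reg}_W(x_{1:t})=o(t)$.*

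This is a per-action form of weak asymptotic optimality [12]. We abbreviate $\mathrm{Reg}_{V_\mu}$ to $\mathrm{Reg}_\mu$. The terms of $\mathrm{Reg}_W$ are nonnegative and those of $\mathrm{Reg}_\mu$ are at most $\Gamma$. Hence a policy that learns any notion of identity on $\mathcal E$ has the following property:

$$\text{in each }\mu^c\in\mathcal E,\text{ almost surely every lived }x\text{ has }\mathrm{Reg}_\mu(x_{1:t})=o(t).\tag{1}$$

**The lineage-centered value.** Fix $\nu$, $\pi$, a history $h$ of length $t$, and slots $s_0=1,s_1,\dots,s_t$. At each step $k\le t$, force the agent in slot $s_{k-1}$, if any, to play $a_k$, and draw all other actions from $\pi$. Consider the probability that, for all $k\le t$, slot $s_{k-1}$ is copied to $s_k$ with observation $o_k$. Let $m^\pi(h)$ be the sum of these probabilities over all slot sequences.

Only a finite set of slot sequences, independent of $\pi$, can contribute. So $m^\pi(h)$ is a polynomial in finitely many values of $\pi$. Removing the forcing multiplies the probability of each contributing run by $\pi(h)$, which gives

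$$\mathbb E\,\#(h)=\pi(h)\,m^\pi(h).\tag{2}$$

We now count the agents that will remember $h$:

$$Z^\pi(h):=\sum_{h'\text{ extending }h}\beta_{|h'|}\,m^\pi(h')\,\pi(h'|h).$$

Here $h'=h$ is included, and $\pi(h'|h)$ is the product of the probabilities of the actions after $h$. For each slot sequence up to time $|h|$, the expected number of descendants at time $t$ is at most $N_\nu(t)$. Thus the series converges uniformly in $\pi$, with a computable bound on its tail. In particular $Z^\pi(h)$ is continuous in $\pi$ for the product topology, and $Z^\pi(\lambda)\le1$.

If $\nu$ is history-based, then $m^\pi$ is a sum of products of one-step probabilities and does not depend on $\pi$. In that case we remove the policy altogether by setting $Z(h):=\sup_\pi Z^\pi(h)$. Otherwise we set $Z:=Z^\pi$. Write $Z(ha):=\sum_oZ(hao)$. Then $Z(h)-\beta_{|h|}m^\pi(h)$ equals $\max_aZ(ha)$ in the first case and $\sum_a\pi(a|h)Z(ha)$ in the second. In both cases,

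$$Z(\lambda)\le1,\qquad\beta_{|h|}m^\pi(h)+\sum_a\pi(a|h)Z(ha)\le Z(h).\tag{3}$$

**Definition 3 (lineage-centered value).** *The lineage environment is*

$$\rho(o|ha):=Z(hao)/Z(ha),$$

*with $\rho(o|ha):=0$ if $Z(ha)=0$. The lineage-centered value is $V^{\rm lin}:=V_\rho$.*

An action that certainly leaves no copy has value 0, as in [19]. A *completion* of $\rho$ is a mono-slot environment that agrees with $\rho$ wherever $Z(ha)>0$. We write $\bar\rho$ for the completion that is uniform elsewhere. By (2) and (3), almost surely $Z$ is positive at every held history, so all completions agree with $\rho$ along held histories.

For history-based $\nu$, the environment $\bar\rho$ is computable. Indeed, $Z$ is computable by truncation, and $Z(h)>0$ is equivalent to the decidable condition $m^\pi(h)>0$. Moreover $Z(hao)\le\bar\rho(o|ha)Z(h)$, so $\beta_{|h|}m^\pi(h)\le Z(h)\le\bar\rho(h)$. Therefore

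$$\mathbb E\,\#(h)\le\bar\rho^{\,\pi}(h)/\beta_{|h|}\qquad\text{for history-based }\nu\text{ and every }\pi.\tag{4}$$

In a cloning environment $\mu^c$ we have $Z(h)=\mu(h)/(|h|+1)$, so $\rho(\cdot|ha)=\mu(\cdot|ha)$ whenever $\mu(h)>0$. Hence $V^{\rm lin}$ is a notion of identity on every class.

When copies interact, $\rho$ depends on what the other copies do, and optimality is an equilibrium condition. For instance, if all copies are made at step 1 and none is deleted, then afterwards $\rho$ is the environment faced by one player, uncertain of its slot, when the others follow $\pi$.

## 3 Learning under teleportation

**Theorem 1.**

*(i) There is a policy that learns $V^{\rm lin}$ on the class of all subexponential environments.*

*(ii) Every policy that learns some notion of identity on the class of subexponential history-based environments learns $V^{\rm lin}$ on that class.*

*(iii) Let $N$ be a computable nondecreasing function with positive integer values. Some notion of identity can be learned on $\{\nu:N_\nu\le N\}$ if and only if $\log N(t)=o(t)$.*

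The three parts are proved in Sections 3.2, 3.3 and 3.4. We first show that $\rho$ describes the experience of all the copies at once.

### 3.1 What every copy observes

Fix any $\nu$ and $\pi$. A *test* is a real function $\psi$ on histories such that $\sum_o\rho(o|ha)e^{\psi(hao)}\le1$ for all $h,a$. Its total is $\Psi(h):=\sum_{k=1}^{|h|}\psi(h_{1:k})$. The next lemma is a version of Ville's inequality [22] for populations.

**Lemma 1.** *For every test and every $\delta>0$, with probability at least $1-\delta$, every held history satisfies $\Psi(h)\le\log\frac1{\delta\beta_{|h|}}$.*

*Proof.* Let $Y_t:=\sum_{|h|=t}\pi(h)Z(h)e^{\Psi(h)}$. Since $Z(hao)=Z(ha)\rho(o|ha)$, the definition of a test and (3) give

$$Y_{t+1}\le\sum_{|h|=t}\pi(h)e^{\Psi(h)}\sum_a\pi(a|h)Z(ha)\le Y_t-\beta_t\sum_{|h|=t}\pi(h)m^\pi(h)e^{\Psi(h)}.$$

Summing over $t$ and using (2), we obtain $\mathbb E\sum_h\beta_{|h|}\#(h)e^{\Psi(h)}\le Y_0\le1$. Markov's inequality concludes. □

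Let $e_o$ be the unit vector at $o$. For mono-slot environments $\mu,\mu'$ and a function $\varphi$ on histories, define

$$\ell_\mu(h):=\sum_{k=1}^{|h|}\|\mu(\cdot|h_{\prec k}a_k)-e_{o_k}\|^2,\qquad
\Delta_{\mu',\mu}(h):=\sum_{k=1}^{|h|}\|\mu'(\cdot|h_{\prec k}a_k)-\mu(\cdot|h_{\prec k}a_k)\|^2,$$

$$\zeta^\varphi(hao):=\sum_{o'}\mu(o'|ha)\varphi(hao')-\varphi(hao).$$

Each term of $\ell_\mu$ and of $\Delta_{\mu',\mu}$ lies in $[0,2]$.

**Lemma 2.** *Let $\mu$ be a completion of $\rho$, let $\mu_1,\mu_2,\dots$ be mono-slot environments, and let $|\varphi|\le\Gamma$. Almost surely, for all large $t$, every held history $h$ of length $t$ satisfies:*

*(a) $\ell_{\mu_i}(h)-\ell_\mu(h)\ge\frac12\Delta_{\mu_i,\mu}(h)-2u_t$ for all $i\le t+1$;*

*(b) $\sum_{k=1}^t\zeta^\varphi(h_{1:k})\le\Gamma\sqrt{2tu_t}$;*

*(c) $\mathrm{Reg}_\rho(h)\le\mathrm{Reg}_\mu(h)+\Gamma+\Gamma\sqrt{2tu_t}$.*

*Proof.* Given tests $\psi_1,\psi_2,\dots$, apply Lemma 1 to $\psi_j$ with $\delta/(j(j+1))$. For $j\le t+1$ the resulting bound is at most $\log N_\nu(t)+4\log(t+2)+\log(1/\delta)$. As $\delta$ is arbitrary, almost surely, for all large $t$,

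$$\Psi_j(h)\le u_t\quad\text{for all }j\le t+1\text{ and all held }h\text{ of length }t.\tag{5}$$

We use Hoeffding's lemma: a centered variable $X$ with range of length $l$ satisfies $\mathbb Ee^{\theta X}\le e^{\theta^2l^2/8}$.

(a) At a given $ha$, let $d:=\|\mu_i-\mu\|$ and $X(o):=\|\mu_i-e_o\|^2-\|\mu-e_o\|^2$. Under $\mu$, the variable $X$ has mean $d^2$. It differs from $-2(\mu_i-\mu)(o)$ by a constant, so its range has length at most $2\sqrt2\,d$. Hoeffding's lemma and $\rho\le\mu$ show that $\psi_i:=d^2/4-X/2$ is a test. Now apply (5).

(b) With $\theta_j:=\sqrt{2u_j/j}\,/\,\Gamma$, the function $\psi_j:=\theta_j\zeta^\varphi-\theta_j^2\Gamma^2/2$ is a test. Apply (5) with $j=t$.

(c) Put $F(h):=V_\mu(h)-V_\rho(h)$. It lies in $[0,\Gamma]$, because $\rho\le\mu$ and rewards are nonnegative. The two environments agree along a held history. So the $k$-th term of $\mathrm{Reg}_\rho-\mathrm{Reg}_\mu$ is

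$$\gamma\sum_o\mu(o|h_{\prec k}a_k)F(h_{\prec k}a_ko)-F(h_{\prec k})\le F(h_{1:k})-F(h_{\prec k})+\zeta^F(h_{1:k}).$$

Sum over $k$ and apply (b) to $F$. □

Part (a) already singles out $\rho$ as a predictor, whether or not the copies interact. In a subexponential environment, any fixed rival that predicts as well as $\rho$ along a lived history, up to a loss of $o(t)$, must agree with $\rho$ on average along it.

Lemma 1 also identifies the anthropic effect observed in [19]: AIXI's beliefs become those of the lineage-centered agent.

**Proposition 1.** *Let $\nu$ be history-based and let $\pi$ be any policy, for example that of AIXI. With probability at least $1-\delta$, every held history $h$ satisfies*

$$\sum_{k=1}^{|h|}\sum_o\Big(\sqrt{\xi(o|h_{\prec k}a_k)}-\sqrt{\bar\rho(o|h_{\prec k}a_k)}\Big)^2\le\log\frac1{w_{\bar\rho}}+2\log\frac1{\delta\beta_{|h|}}.$$

*Proof.* (The test is the one used for a single sequence in [9].) Let $H(ha)$ be the inner sum at $ha$. Since $\sum_o\sqrt{\xi\bar\rho}=1-H/2\le e^{-H/2}$, the function $\psi:=\frac12\log\frac{\xi(o|ha)}{\bar\rho(o|ha)}+\frac12H(ha)$ is a test, where we set $\psi:=0$ if $\bar\rho(o|ha)=0$. Apply Lemma 1 and $\xi(h)\ge w_{\bar\rho}\,\bar\rho(h)$. □

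### 3.2 A policy for all the copies

Interaction creates two difficulties. First, the environment can select copies for their actions, so random exploration may be suppressed or amplified among the survivors. We therefore use a rule whose guarantee holds for *every* action that it allows. Second, the lineage environment depends on the policy under construction, which calls for a fixed point.

**Theorem 2.** *Let $\mathcal E$ be a class of multi-slot environments, and suppose that $\log((t+2)N_\nu(t))=o(g(t))$ for each $\nu\in\mathcal E$. There is a policy such that, in each $\nu\in\mathcal E$, almost surely*

$$\max_{h\text{ held},\ |h|=t}\mathrm{Reg}_{V^{\rm lin}}(h)=o\big(\sqrt{t\,g(t)}\big).$$

The maximum covers all living agents, including those about to be deleted, and is 0 if there are none. Taking $g(t)=t$ gives Theorem 1(i) and the "if" part of (iii).

*Proof.* **Parameters.** The class is countable; enumerate it as $\nu_1,\nu_2,\dots$, with repetitions if needed. Let $f_j(t)$ be the largest of the numbers $u_t$ of $\nu_1,\dots,\nu_j$. Each $f_j$ is nondecreasing and $o(g)$. Choose $1\le T_1<T_2<\cdots$ such that $j^2f_j(t)\le g(t)$ for $t\ge T_j$. Let $n_t$ be the largest $j$ with $T_j\le t$, or 1 if there is none, and let $b_t:=2f_{n_t}(t)$. Both sequences are nondecreasing, and

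$$n_t\to\infty,\qquad n_t\le t+1,\qquad b_t\ge2,\qquad n_tb_t=o(g(t)).$$

**The policy.** Given mono-slot environments $\mu_1,\mu_2,\dots$, write $V_i$ and $\ell_i$ for their values and losses. For $|h|=t$, define a penalty and a score:

$$p_i(h):=\max\Big\{0,\ \ell_i(h)-\min_{j\le n_t}\ell_j(h)-b_t\Big\},\qquad
U(h,a):=\max_{i\le n_t}\,[V_i(h,a)-p_i(h)].$$

We want $\pi$ and $(\mu_i)$ such that:

- (A) $\mu_i(o|ha)Z_i(ha)=Z_i(hao)$ for all $i,h,a,o$, where $Z_i$ is the function $Z$ of $\nu_i$ and $\pi$;
- (B) $\pi(a|h)>0$ only if $a$ maximizes $U(h,\cdot)$.

The tuples $(\pi,\mu_1,\mu_2,\dots)$ form a countable product of simplices, which is a compact convex subset of a locally convex Hausdorff space. Send such a tuple to the set of all $(\pi',\mu'_1,\mu'_2,\dots)$ in which $(\mu'_i)$ satisfies (A) for $\pi$, and $\pi'$ satisfies (B) for $(\mu_i)$. These sets are nonempty and convex.

The graph of this correspondence is closed. Indeed, $Z_i(h)$ is continuous in $\pi$. Also, $U(h,a)$ is continuous in $(\mu_i)$, since each $V_i(h,a)$ is a uniform limit of finite-horizon values. By the Kakutani–Fan–Glicksberg theorem [6], a correspondence with these properties has a fixed point. It satisfies (A) and (B).

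**The plausible environments.** Run $\pi$ in $\nu=\nu_{i_*}$. By (A), $\mu:=\mu_{i_*}$ is a completion of the lineage environment. Let $i(h,a)$ be the least index attaining $U(h,a)$, and apply Lemma 2 with

$$\varphi(hao):=\gamma\,[V_{i(h,a)}(hao)-V_\mu(hao)].$$

Almost surely there is a time $k_0$ from which its conclusions hold and $n_k\ge i_*$, hence $b_k\ge2u_k$.

Fix a held history $h$ of length $t>k_0$, and write $y_k:=h_{1:k}$. Every $y_k$ is held. By (2) and (B), almost surely every action of every held history maximizes $U$. In what follows, $k_0\le k\le t$, and $k<t$ whenever step $k+1$ is involved.

Put $S_i:=\ell_i-\ell_\mu$. Lemma 2(a) gives

$$S_i(y_k)\ge\tfrac12\Delta_{\mu_i,\mu}(y_k)-b_k\qquad(i\le n_k).\tag{6}$$

In particular $p_{i_*}(y_k)=0$, and therefore

$$F_k:=\max_aU(y_k,a)-V_\mu(y_k)\in[0,\Gamma].$$

Define

$$J_k:=\{i\le n_k:S_i(y_k)\le b_k+\Gamma\},\qquad
\varepsilon_k:=\max_{i\in J_k}\|\mu_i(\cdot|y_ka_{k+1})-\mu(\cdot|y_ka_{k+1})\|.$$

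By (6), every $i\in J_k$ has $\Delta_{\mu_i,\mu}(y_k)\le4b_t+2\Gamma$. Applying this, for each $i$, at the last $k<t$ with $i\in J_k$ yields

$$\sum_{k_0\le k<t}\varepsilon_k^2\le n_t(4b_t+2\Gamma+2).\tag{7}$$

**One step.** Suppose that $n_{k+1}=n_k$. Put $a:=a_{k+1}$ and $i:=i(y_k,a)$. Since $U(y_k,a)\ge0$, we have $p_i(y_k)\le\Gamma$, so $i\in J_k$. Let $j\le n_k$ minimize $\ell_j(y_{k+1})$. Then $S_j(y_{k+1})\le0$, so $S_j(y_k)\le2$ and $j\in J_k$.

The predictions of $\mu_i$ and $\mu_j$ at this step are thus within $2\varepsilon_k$ of each other. Their losses at this step differ by at most $2\sqrt2\cdot2\varepsilon_k\le6\varepsilon_k$. Since $b_{k+1}\ge b_k$, it follows that

$$p_i(y_{k+1})\le p_i(y_k)+6\varepsilon_k.\tag{8}$$

Let $\mathrm{gap}_k:=V_\mu(y_k)-V_\mu(y_k,a)$. Then

$$\begin{aligned}
\mathrm{gap}_k+F_k&=V_i(y_k,a)-V_\mu(y_k,a)-p_i(y_k)&&\text{(a)}\\
&\le\Gamma\sqrt{|\mathcal O|}\,\varepsilon_k+\varphi(y_{k+1})+\zeta^\varphi(y_{k+1})-p_i(y_k)&&\text{(b)}\\
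&\le\big(\Gamma\sqrt{|\mathcal O|}+6\big)\varepsilon_k+F_{k+1}+\zeta^\varphi(y_{k+1}).&&\text{(c)}
\end{aligned}$$

Here (a) holds because $a$ maximizes $U$. For (b), replace $\mu_i(\cdot|y_ka)$ by $\mu(\cdot|y_ka)$ in the recursion for $V_i(y_k,a)$, where $r+\gamma V_i\in[0,\Gamma]$. For (c), use (8) and

$$\varphi(y_{k+1})\le\gamma[F_{k+1}+p_i(y_{k+1})]\le F_{k+1}+p_i(y_{k+1}).$$

**Summation.** There are at most $n_t$ steps with $n_{k+1}>n_k$. At each of them we use the trivial bound $\mathrm{gap}_k+F_k\le4\Gamma+F_{k+1}+\zeta^\varphi(y_{k+1})$. The first $k_0$ steps contribute $O(k_0)$ both to the regret and to the sum of the $\zeta^\varphi$. The terms $F_k$ telescope. By (7), the Cauchy–Schwarz inequality and Lemma 2(b),

$$\mathrm{Reg}_\mu(h)=O\big(k_0+n_t+\sqrt{t\,n_tb_t}+\sqrt{t\,u_t}\big)=o\big(\sqrt{t\,g(t)}\big),$$

uniformly in $h$. Lemma 2(c) transfers this bound to $\mathrm{Reg}_\rho$. □

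If all environments of $\mathcal E$ are history-based, condition (A) does not involve $\pi$. No fixed point is then needed, and the policy can be deterministic.

### 3.3 Why there is no alternative

Property (1) concerns only environments in which identity is not at stake. It nevertheless constrains a policy in all the history-based ones, because whatever selection does to a lineage also happens by chance to some lineage of clones.

**Theorem 3.** *For every subexponential history-based $\nu$, there is a subexponential cloning environment $\bar\rho^{\,c}$ with the following property. For every policy and every Borel set $B$ of infinite histories, if $B$ contains a lived history with positive probability in $\nu$, then it does so in $\bar\rho^{\,c}$.*

The event that $B$ contains a lived history is the projection of a Borel set of pairs (run, history). It is therefore analytic, and measurable for the completed law of the run. By the Jankov–von Neumann theorem, such a history can be chosen as a measurable function of the run on this event [10, Theorems 18.1 and 21.10].

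We first need a lemma. The *$k$-prefix* of an infinite history $x$ is $x^k:=x_{\prec2^k}a_{2^k}$, which ends just before the cloning at step $2^k$. Let $\Lambda$ be a probability measure on infinite histories such that $\Lambda(h)=0$ whenever $\mu^\pi(h)=0$, and put

$$L_k(x):=\frac{\Lambda(x^{k+1}|x^k)}{\mu^\pi(x^{k+1}|x^k)}.$$

**Lemma 3.** *Suppose that numbers $M_k\ge1$ satisfy*

$$\sum_k\Lambda(L_k>M_k)<\infty,\qquad\sum_k(1-1/M_k)^{c_k}<\infty.$$

*When $\pi$ runs in $\mu^c$, every Borel set $B$ with $\Lambda(B)>0$ contains a lived history with positive probability.*

*Proof.* By the Borel–Cantelli lemma and inner regularity, there are an index $k_0$, a $k_0$-prefix $y$, and a compact set $C\subseteq B$ in the support of $\Lambda$, such that $\Lambda(C)>0$ and every element of $C$ begins with $y$ and satisfies $L_k\le M_k$ for all $k\ge k_0$.

We select a chain of agents by rejection sampling. With probability $\mu^\pi(y)>0$, the agent in slot 1 produces $y$, and we then select it. Suppose that the selected agent has $k$-prefix $z$. Its $c_k$ copies produce independent $(k+1)$-prefixes with law $\mu^\pi(\cdot|z)$. Using auxiliary coins, accept each copy with probability $L_k/M_k$ if $L_k\le M_k$, and reject it otherwise. Select the first accepted copy, and stop if there is none.

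Let $z'$ be a $(k+1)$-prefix that extends $z$ and satisfies $L_k\le M_k$. A given copy produces $z'$ and is accepted with probability $\Lambda(z'|z)/M_k$. It is rejected with probability at least $1-1/M_k$. So $z'$ is selected with probability at least

$$\frac{\Lambda(z'|z)}{M_k}\sum_{i=0}^{c_k-1}(1-1/M_k)^i=\Lambda(z'|z)\,\big[1-(1-1/M_k)^{c_k}\big].$$

The product $\kappa$ of the brackets over $k\ge k_0$ is positive. Hence, for each $k\ge k_0$, we select the $k$-prefix of an element of $C$ with probability at least $\mu^\pi(y)\,\kappa\,\Lambda(C)$. These events decrease with $k$, so their intersection has positive probability. On it, the selected prefixes form a lived history, which belongs to $C$ because $C$ is closed. □

*Proof (Theorem 3).* Take $\mu:=\bar\rho$. Choose computable integers $M_k$ with $2^k\le M_k\beta_{2^{k+1}}\le2^{k+1}$, and put $c_k:=(k+1)M_k$. Then

$$\log c_k=\log N_\nu(2^{k+1})+O(k+1)=o(2^k),$$

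so $\mu^c$ is subexponential. Also $(1-1/M_k)^{c_k}\le e^{-k-1}$, which is summable.

Suppose that $B$ contains a lived history with probability $q>0$ in $\nu$. Choose one measurably, and let $\Lambda$ be its law conditional on this event. Then $\Lambda(B)=1$, and (4) gives

$$\Lambda(h)\le\frac{\mathbb E\,\#(h)}q\le\frac{\mu^\pi(h)}{q\,\beta_{|h|}}.$$

Summing over the last observation gives the same inequality for $(k+1)$-prefixes, with $\beta_{2^{k+1}}$ in the denominator. Hence

$$L_k(x)\le\frac1{q\,\beta_{2^{k+1}}}\cdot\frac{\mu^\pi(x^k)}{\Lambda(x^k)}.$$

The last ratio has $\Lambda$-expectation at most 1. By Markov's inequality, $\Lambda(L_k>M_k)\le2^{-k}/q$, and Lemma 3 applies. □

*Proof (Theorem 1(ii)).* Let $\pi$ learn some notion of identity on the class, and let $\nu$ belong to it. Let $B$ be the Borel set of all $x$ for which $\mathrm{Reg}_{\bar\rho}(x_{1:t})/t$ does not tend to 0. The cloning environment of Theorem 3 also belongs to the class. By (1), almost surely $B$ contains no history lived in it. By Theorem 3, the same holds in $\nu$. Lemma 2(c) and $u_t=o(t)$ then give $\mathrm{Reg}_\rho(x_{1:t})=o(t)$ for every lived $x$. □

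### 3.4 Too many copies

With enough clones, two environments that call for opposite actions both produce lineages whose experience favors neither of them.

**Theorem 4.** *Let $N$ be computable, nondecreasing and unbounded, with positive integer values. Put $G_k:=\min\{2^k,\lfloor\log_2N(2^k)\rfloor\}$, and let $K\subseteq\mathbb N$ be infinite and decidable. There are cloning environments $\mu_+^c$ and $\mu_-^c$, with at most $N(t)$ agents at time $t$, such that the following holds for every policy. For at least one sign, with positive probability, some history $x$ lived in $\mu_\pm^c$ satisfies*

$$\mathrm{Reg}_{\mu_\pm}(x_{\prec2^{k+1}})\ge\tfrac18\sqrt{2^kG_k}\qquad\text{for infinitely many }k\in K.$$

*Proof.* Since $G_k\to\infty$, we can thin out $K$ computably so that $G_k\ge2$ on $K$ and $G_k$ at least doubles from each element of $K$ to the next. For $k\in K$ put

$$c_k:=2^{\lfloor G_k/2\rfloor},\qquad M_k:=2^{G_k/4},\qquad\delta_k:=\tfrac18\sqrt{G_k/2^k}.$$

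For $k\notin K$ put $c_k:=M_k:=1$ and $\delta_k:=0$. For $k\in K$ we have $\prod_{j\le k}c_j\le2^{G_k}\le N(2^k)$, which gives the bound on the population.

Use only two observations, with rewards 0 and 1, and fix an action $a^\circ$. Call the steps in $[2^k,2^{k+1})$ block $k$. During this block, $\mu_\pm$ gives reward 1 with probability $\frac12\pm\delta_k$ after $a^\circ$, and with probability $\frac12\mp\delta_k$ after any other action. The past has no effect. So, for $k\in K$, each action in block $k$ has regret $2\delta_k$ in exactly one of the two environments.

Let $B_\pm$ be the set of histories for which, in infinitely many blocks $k\in K$, at least half of the actions are suboptimal in $\mu_\pm$. Such a block contributes at least $2^k\delta_k=\frac18\sqrt{2^kG_k}$ to the regret. Every history belongs to $B_+\cup B_-$.

Let $\Lambda$ be the law of the history when the policy receives fair coin flips as rewards, and fix a sign with $\Lambda(B_\pm)>0$. We check the conditions of Lemma 3 for $\mu_\pm$. The action probabilities cancel in $L_k$. For $k\notin K$ we have $L_k=1$, and the terms of both series vanish. For $k\in K$, since $4\delta_k^2\le1/16$,

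$$\mathbb E_\Lambda L_k=(1-4\delta_k^2)^{-2^k}\le e^{G_k/15}\le2^{G_k/10}.$$

Thus $\Lambda(L_k>M_k)\le2^{-3G_k/20}$. Also $(1-1/M_k)^{c_k}\le\exp(-2^{G_k/4-1})$. Both bounds are summable over $K$, and Lemma 3 concludes. □

*Proof (Theorem 1(iii), "only if").* Suppose that $\log N(t)\ne o(t)$. Since $N$ is nondecreasing, there is a rational $\epsilon>0$ for which the decidable set $K:=\{k:G_k\ge\epsilon2^k\}$ is infinite. By Theorem 4, every policy violates (1) in one of two environments of the class. □

The rate in Theorem 2 is also essentially exact. Take $N(t)=(t+1)^d$ with an integer $d\ge1$, or $N(t)=2^{\lceil t^\alpha\rceil}$ with rational $0<\alpha<1$. On $\{\nu:N_\nu\le N\}$, regret $o(\sqrt{t\,g(t)})$ is achievable whenever $g/\log N\to\infty$, however slowly. By Theorem 4, it is not achievable for $g=\log N$.

### 3.5 The teleportation experiments

In both experiments of [19], action 0 keeps the agent in place with reward $R'$, and action 1 teleports it with reward $R$. In the cut/paste environment $\nu^{\rm xv}$, the original vanishes at once. In the copy/paste/delayed-delete environment $\nu^{\rm cvx}$, it receives reward 0 and is deleted one step later.

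In $\nu^{\rm cvx}$ we have $N_\nu(t)=2$ for $t\ge1$. After a teleportation at step $t$, the original has $Z=\beta_t$ and the traveler has $Z\ge\sum_{s\ge t}\beta_s=(t+2)\beta_t$. The lineage weight of the original is therefore at most $1/(t+3)$, whereas the contentist gives it $1/2$.

The failure of Orseau's two notions needs no growing population. It follows from his own calculations.

**Proposition 2.** *Let $0<R'<R<R'\frac{2-\gamma}{1-\gamma}$. Neither $V^{\rm cpy}$ nor $V^{\rm dyn}$ can be learned on a class that contains $\nu^{\rm xv}$, $\nu^{\rm cvx}$, and the mono-slot environment that pays $R'$ for action 0 and $R$ for action 1.*

*Proof.* Each of the three environments has exactly one lived history, and its law is the same in all of them. By (1), applied to the mono-slot environment, a learner plays action 1 with limiting frequency one.

In $\nu^{\rm cvx}$, the contentist's optimal value along the lived history is $v:=R'/(1-\gamma)$ [19, Proposition 4], and action 1 has value $(R+\gamma v)/2<v$. In $\nu^{\rm xv}$, the locationist values action 1 at 0 and action 0 at no less than $R'$ [19, Proposition 2]. Both regrets are therefore linear. □

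## 4 Conclusion

In the multi-slot framework, identity first appears to be a free parameter of the design. We showed that learning removes this freedom in the long run. When copies do not interact and their number is subexponential, every policy that learns some notion of identity acts, at almost all steps, nearly optimally for the weighting of copies by their descendants. AIXI's predictions already follow this weighting. It remains learnable when copies interact, and beyond subexponential growth nothing can be learned by all the surviving copies.

The results have limits. Our policy is not claimed to be computable. Uniqueness of decisions is proved only for history-based environments; for interacting copies we prove uniqueness of predictions, in Lemma 2(a). The guarantees concern the agents that exist, and do not promise that any will survive. As for a single agent [2], a learner cannot tell a lethal action that it has never tried from a rewarding one.

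Finally, the theorems say which concerns can be learned from an agent's own history, and do not say which concerns are right. A designer who wants an agent to take account of its discarded copies must supply information about them in another way, because the survivors never experience what happened to them.
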